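# Steering the Posterior by Deletion: The Optimal Regret–Coreset Trade-off for Model-Based Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Posterior sampling becomes cheaper when it conditions on a small dictionary of past transitions. Chakraborty et al. (2023) state Bayesian regret of order $T^{1-\alpha/2}$ for a dictionary of size about $T^{(1+\alpha)/2}$, where $\alpha\in(0,1]$. We determine how far this trade-off can be improved by changing only the thinning rule. (i) On every smooth, identifiable parametric model with a smooth prior, a deterministic rule with $m$ unweighted transitions has regret $O(T/m+\sqrt T)$. (ii) Under a curvature condition, every rule has regret $\Omega(T/m)$, so the optimal size is $\Theta(T^{\alpha/2})$. (iii) On explicit linear-Gaussian models, any rule whose dictionary stays statistically consistent with the truth needs size $T^{\alpha-\varepsilon}$, with $\varepsilon$ arbitrarily small. In particular, $\sqrt T$ regret takes $\sqrt T$ stored transitions if the sampler may be misled for a while, and nearly $T$ if it may not.

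## 1 Introduction

Posterior sampling for reinforcement learning (PSRL) draws a model before each episode and follows its optimal policy (Osband, Russo and Van Roy 2013). Its Bayesian regret after $T$ steps is $\tilde O(\sqrt T)$ in many parametric classes (Osband and Van Roy 2014; Fan and Ming 2021). Recent analyses handle unbounded state spaces (Flynn et al. 2026) and reach minimax leading terms (Goo and Hong 2026). All of them condition on the entire history.

The KSRL algorithm of Chakraborty et al. (2023) instead deletes transitions after each episode, guided by a kernelized Stein discrepancy, and conditions on those that remain. Bedi et al. (2022) give a related upper bound for Gaussian process bandits. With finitely many arms and fixed gaps, polylogarithmic buffers suffice (Baudry, Russac and Cappé 2021; Vashishtha and Maillard 2026). For a fixed data set, Campbell (2024) bounds the quality of weighted Bayesian coresets from both sides. None of these works determines the best regret for a given dictionary size when the dictionary also controls which data arrive next.

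Two works are closest in spirit to our construction. Immorlica et al. (2024) show that a curated subset of an i.i.d. stream can support far better estimates than an unbiased one. Immorlica et al. (2020) induce exploration by showing agents selected parts of a history that the principal keeps in full. In KSRL there is no such reserve: a deleted transition is lost, and every stored one affects the next policy. This leads to our question:

*How small can the dictionary be for a given Bayesian regret, and can the optimum be reached while the thinned posterior remains a valid posterior?*

The answer to the first part is that regret times size is of order $T$, against $T^{3/2}$ in the stated KSRL bound. The answer to the second is no. Our contributions, summarized in Table 1, are to:

▷ construct a thinning rule with regret $O(T/m+\sqrt T)$ on every regular model, including Gaussian mixture dynamics;

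▷ prove a matching $\Omega(T/m)$ bound on every curved model, even for rules that know the true parameter;

▷ prove that rules which never let the dictionary refute the truth need almost quadratically more storage.

| Thinning rule | Models | Size for regret $T^{1-\alpha/2}$ | At $\alpha=1$ |
|---|---|---|---|
| KSRL, as stated | smooth | $\tilde\Omega(T^{(1+\alpha)/2})$ | $\tilde\Omega(T)$ |
| Best calibrated rule (**this work**) | $\mathcal M_q$ | $\tilde O(T^{\alpha})$ | $\tilde O(T)$ |
| Any faithful rule (**this work**) | $\mathcal M_q$ | $\tilde\Omega(T^{\alpha-2(1-\alpha)/q})$ | $\tilde\Omega(T)$ |
| Steering (**this work**) | all regular | $O(T^{\alpha/2})$ | $O(\sqrt T)$ |
| Any rule (**this work**) | all curved | $\Omega(T^{\alpha/2})$ | $\Omega(\sqrt T)$ |

*Table 1: Dictionary sizes. Section 2 defines the terms. The integer $q\ge1$ is arbitrary, and tildes hide logarithms in size and regret.*

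## 2 Problem Formulation

There are $K$ episodes of length $H$, and $T=KH$. The state space $\mathcal S$ is $\mathbb R^{d_s}$ or a compact box with nonempty interior. The action space $\mathcal A$ is a compact metric space, and the initial distribution $\rho$ has full support. From a pair $x=(s,a)$, the next state $y$ has density $p_\theta(y|x)$. The reward $r(x,y)$ is known and continuous. The parameter $\theta\in\Theta=[-1,1]^d$ is drawn from a prior with a positive $C^2$ density $\phi$.

Constants $c,C>0$ may change between lines. They depend on the model, including $d$, $H$ and $\phi$, but not on $T$, the dictionary size or the rule.

**Assumption 1 (Smoothness).** The density is positive, and $\log p_\theta(y|x)$ and its first two $\theta$-derivatives are jointly continuous. For some $L$,
$$p_\theta(y|x)\le Le^{-|y|^2/L},\qquad |r|+|\nabla_\theta\log p_\theta|\le L(1+|y|),\qquad \|\nabla^2_\theta\log p_\theta\|\le L(1+|y|)^2 .$$

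This covers all positive smooth families on a box. It also covers finite Gaussian mixtures with fixed covariances whose means and log-weights are bounded and continuous together with two $\theta$-derivatives.

Let $Q^\theta_h$ be the optimal action-value function at step $h$, and $\mu^\theta$ its greedy policy, with ties broken measurably. Let $V_\theta(\mu)$ be the expected return of $\mu$ under $\theta$. Planning for $\vartheta$ when the truth is $\theta$ costs
$$\Delta(\theta,\vartheta)=V_\theta(\mu^\theta)-V_\theta(\mu^\vartheta)\ge0 .$$
Call $(s,a)$ *playable* if $a$ is the unique maximizer of $Q_h^\vartheta(s,\cdot)$ for some $\vartheta$ and $h$.

**Assumption 2 (Identifiability).** Any two distinct parameters have different transition laws at some playable pair. For every $\theta$ and $u\ne0$, some playable $x$ has Fisher information $u^\top I_x(\theta)u>0$.

A model satisfying both assumptions is *regular*. A regular model is *curved* if $-\partial^2_{\theta_i}\log p_\theta\le L$ for all $i$, and some $g\in C^\infty(\mathbb R^d)$, nonconstant on $\Theta$, satisfies
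$$\Delta(\theta,\vartheta)\ge (g(\theta)-g(\vartheta))^2\qquad(\theta,\vartheta\in\Theta).\tag{1}$$
Thus misjudging one smooth feature of the parameter has at least a quadratic cost.

**Bayes Regret with a Thinned Dictionary:** A dictionary $D$ is a finite collection of transitions $(x,y)$. Put
$$\ell_D(\vartheta)=\sum_{(x,y)\in D}\log p_\vartheta(y|x),\qquad \phi_D\propto\phi\, e^{\ell_D}.$$

> **Algorithm 1: PSRL with a thinning rule of size $m\ge 1$**
>
> Start with $D_1=\emptyset$. For $k=1,\dots,K$:
> 1. Draw $\theta^k\sim\phi_{D_k}$ with fresh randomness.
> 2. Follow $\mu^{\theta^k}$ for one episode and record its transitions $\mathcal C_k$.
> 3. Let the rule choose $D_{k+1}\subseteq D_k\cup\mathcal C_k$ with $|D_{k+1}|\le m$.

This is KSRL with an arbitrary thinning step. We omit its single warm-up episode and, as its analysis does, assume exact planning. The Bayes regret is $R_T=\mathbb E\sum_k\Delta(\theta,\theta^k)$.

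A rule may be randomized and may depend on the whole past. An *oracle rule* may also see $\theta$. We include oracle rules in the lower bounds because the KSRL subroutine takes the target score function as an input.

**Calibration and Faithfulness:** A rule is *calibrated* if, for each $k$, the conditional law of $\theta$ given $D_k$ is $\phi_{D_k}$. This property underlies the posterior-sampling identity used in the KSRL analysis. It is not automatic when deletions depend on outcomes.

A rule is *$\beta$-faithful* if, with probability at least $9/10$,
$$\operatorname{gap}_{D_k}(\theta)\le\beta\ \text{ for all }k\le K,\qquad\text{where }\operatorname{gap}_D(\vartheta):=\max_\Theta\ell_D-\ell_D(\vartheta).$$
That is, the truth stays in the likelihood confidence set of the dictionary. *Faithful* alone means that $\beta$ is polylogarithmic in $T$.

**The Models $\mathcal M_q$:** Let $H=1$, $\mathcal A=[-1,1]^q$ and $\mathcal S=\mathbb R^{q\times q}$. Let $\theta=(v,W)\in\mathbb R^q\times\mathbb R^{q\times q}$ be uniform on $\Theta$, with $d=q+q^2$. Set
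$$y=W+av^\top+Z,\qquad r=2\operatorname{tr}y-|a|^2,$$
where $Z$ has independent standard normal entries. The mean reward is $2\operatorname{tr}W+|v|^2-|a-v|^2$. So the optimal action is $v$, and action $a$ costs $|a-v|^2$.

Every pair is playable, and the actions $0$ and $e_1$ identify $\theta$. Hence $\mathcal M_q$ is regular, and it is curved with $g=v_1$. The case $q=1$ is a version of pricing with unknown slope and intercept (Keskin and Zeevi 2014).

## 3 Proposed Approach

### 3.1 Posterior Coreset Construction via Steering

We want the final dictionary to consist of unbiased transitions taken at pairs that identify $\theta$. We call these the *core*. The difficulty is that a growing core concentrates the posterior, and the sampler may then stop visiting the informative pairs.

We therefore outweigh the core, temporarily, by transitions selected to resemble data from a false parameter. Deleting some of them makes the rest resemble data from a different false parameter. Each such change loses a constant fraction of the stock, so we cycle through the false parameters while collecting geometrically more data.

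**Sites:** Write $\operatorname{hel}_x(\theta,\vartheta)=\int(\sqrt{p_\theta(y|x)}-\sqrt{p_\vartheta(y|x)})^2dy$. A *system of sites* assigns to each $j\in\mathbb Z/J\mathbb Z$ a target $\vartheta_j\in\Theta$, a step $h_j$ and a compact set $\mathcal X_j$ of pairs. For some $\kappa,\varepsilon_0,c_0>0$ it must satisfy:

- **(S1)** $\sum_j\operatorname{hel}_{x_j}(\theta,\vartheta)\ge\kappa|\theta-\vartheta|^2$ for all $\theta,\vartheta$ and all choices $x_j\in\mathcal X_j$.
- **(S2)** Let $\Theta_j=\{\vartheta\in\Theta:|\vartheta-\vartheta_j|\le\varepsilon_0\}$. For $\vartheta\in\Theta_j$ and any true parameter, $\mu^\vartheta$ visits $\mathcal X_j$ at step $h_j$ with probability at least $c_0$.

**Blocks:** Fix a radius $b$ and a scale $M$. Put
$$\mathcal Y=\{y\in\mathcal S:|y|\le b\},\qquad L_1=2\sqrt d\,L,\qquad G=e^{L_1(1+b)}.$$
All likelihood ratios on $\mathcal Y$ are at most $G$. Partition $\mathcal Y$ into cells $Y_1,\dots,Y_N$ of positive volume. Partition each $\mathcal X_i$ into finitely many cells and fix a representative in each.

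A *block of site $i$ and age $u\in\{0,\dots,J\}$* is a collection of transitions whose pairs all lie in one cell of $\mathcal X_i$, with representative $\xi$. Its next states lie in $\mathcal Y$, and for each $l$ exactly
$$\Big\lceil MG^{-u}\int_{Y_l}p_{\vartheta_{i+u}}(y|\xi)\,dy\Big\rceil\tag{2}$$
of them lie in $Y_l$. Such a block imitates a sample from $\vartheta_{i+u}$. By the choice of $G$, the quotas (2) are nonincreasing in $u$. Hence *a block of age $u<J$ can be turned into one of age $u+1$ by deletion*.

> **Algorithm 2: Steering (last phase $\tau$, core size $n$ per site)**
>
> For phases $t=0,\dots,\tau$, let $j=t\bmod J$. In each episode consider only the transition at step $h_j$, and only if its pair lies in $\mathcal X_j$.
> 1. If $t>\tau-J$, add the first $n$ such transitions to the core, whatever their next states.
> 2. Maintain one unfinished block of age 0 for each cell of $\mathcal X_j$. Keep a transition exactly when it fills a vacancy in its cell's block. Continue until $2^t$ blocks have been finished in this phase.
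> 3. Delete the unfinished blocks and the blocks of age $J$. Increase the age of every other block by one.
>
> After phase $\tau$, keep only the core and never change it.
>
> *Safeguard:* if $\sum_{\text{core}}(1+|y|)^2$ ever exceeds $L_3n$, empty the dictionary permanently.

The constant $L_3$ is fixed in Appendix A. The rule is deterministic, never estimates $\theta$, and stores only counters and labels besides the dictionary.

## 4 Bayesian Regret Analysis

We first check that the construction is available.

**Lemma 4.1 (Sites).** *Every regular model has a system of sites.*

See Appendix B for the proof. In the next two lemmas, Algorithm 2 is run past episode $K$ if necessary.

**Lemma 4.2 (Steering).** *One can choose $b$, the partitions, $M$, and constants $t_0$, $\varepsilon_1$, $C_0$, all depending only on the model, with the following property. If $\tau\ge t_0+J$ and $1\le n\le\varepsilon_12^\tau$, the dictionary never exceeds $C_02^\tau$ transitions. For every $\theta$, the expected number of episodes until phase $\tau$ ends or the safeguard fires is at most $C2^\tau$.*

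See Appendix C. The main point is that all finished blocks present in phase $t$ imitate the same target, and together they identify it.

**Lemma 4.3 (Regret of the Core).** *Let $\mathcal E$ be the event that the safeguard never fires, and let $D$ be the final core. Then $\mathbb P(\mathcal E^c)\le e^{-n}$ and*
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\int\Delta(\theta,\vartheta)\,\phi_D(\vartheta)\,d\vartheta\Big]\le \frac Cn .$$

See Appendix D. The estimation error is of order $n^{-1/2}$, and its first-order effect cancels when averaged over the prior. We then balance exploration against a quadratic loss, as in Rusmevichientong and Tsitsiklis (2010).

**Theorem 4.4 (Optimal Regret and Coreset Size Trade-off).** *Let $m\ge1$.*

*(a) On every regular model, some deterministic rule of size $m$ has $R_T\le C(T/m+\sqrt T)$.*

*(b) On every curved model, every oracle rule of size $m$ has $R_T\ge cT/m$.*

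*(c) On $\mathcal M_q$, every rule that does not see $\theta$ has $R_T\ge c\sqrt T$.*

The proof is in Appendix E. The optimal regret is therefore $\Theta(T/m)$ on each curved model for $m\le\sqrt T$. On $\mathcal M_q$ it is $\Theta(T/m+\sqrt T)$ for all $m$.

Algorithm 2 makes the sampler confident in false models. To show that some such step is necessary, define for a dictionary in $\mathcal M_q$
$$\lambda(D)=1+\min_{z\in\mathbb R^q}\sum_{a\in D}|a-z|^2,$$
where the sum is over stored actions. This quantity is monotone under inclusion and measures the precision of $\phi_D$ about $v$.

**Lemma 4.5 (Posterior Geometry).** *For every dictionary $D$ in $\mathcal M_q$:*

*(i) $\int e^{\operatorname{gap}_D/2}\,\phi_D\le2^d$.*

*(ii) If $\vartheta,\vartheta'\in\Theta$ have first components $v,v'$, then*
$$\lambda(D)|v-v'|^2\le4q+4\operatorname{gap}_D(\vartheta)+4\operatorname{gap}_D(\vartheta').$$

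*(iii) Let $\Theta^\circ=(1-\frac1{100d})\Theta$ and $\beta\ge1$. If some $\theta\in\Theta^\circ$ has $\operatorname{gap}_D(\theta)\le\beta$, the $v$-marginal of $\phi_D$ has density at most $C\beta^d\lambda(D)^{q/2}$.*

See Appendix F.

**Theorem 4.6 (The Price of a Faithful Posterior).** *Consider $\mathcal M_q$ with $1\le m\le T$, and let $\beta_0=2\log(100\cdot2^dT)$.*

*(a) For $\beta\ge\beta_0$, every $\beta$-faithful oracle rule of size $m$ has*
$$R_T\ \ge\ c\,\beta^{-8(q+1)}\sqrt T\,\Big(\frac Tm\Big)^{\frac12-\frac1{q+2}},$$
*where $c$ depends only on $q$. Every calibrated rule is $\beta_0$-faithful.*

*(b) Some calibrated rule of size $m$ has $R_T\le C\sqrt{T\log(2m)}\,(T/m)^{1/2}$.*

The proof is in Appendix G and runs as follows. A precise dictionary needs many actions far from $v$. A faithful sampler plays such actions only while its dictionary is imprecise, so the ones already stored must be tightly clustered. But an imprecise sampler rarely hits a small cluster, and waiting for it to do so costs regret.

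**Remark 1 (Comparison of Trade-offs):** Solving these bounds for $m$ gives Table 1. On regular models, every dictionary size in the KSRL range already suffices for $O(\sqrt T)$ regret. On the two-parameter model $\mathcal M_1$, steering achieves this regret with $\sqrt T$ transitions, while faithful rules need $T/\operatorname{polylog}T$. For $\alpha<1$ and fixed $q$, our two exponents for calibrated rules differ by $2(1-\alpha)/q$. They meet as $q\to\infty$.

**Remark 2 (Scope):** The KSRL bound is stated under smoothness alone and tracks $d$ and $H$. Our results concern fixed finite-dimensional models and the dependence on $T$ and $m$. The constants in Algorithm 2 can be very large, and we do not propose it for practical use. Theorems 4.4(b) and 4.6(a) are specific to Algorithm 1, which has no likelihood weights, forced actions or unused stored data.

## 5 Conclusions

On curved regular models, the best thinning rule makes regret times dictionary size of order $T$, down to regret $\sqrt T$. In general this optimum cannot be reached by any rule that keeps the true model in its likelihood confidence set throughout learning. An analysis that treats the thinned posterior as a valid posterior in every episode must therefore lose almost a quadratic factor in storage on some models.

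# Appendix

## A Background

Let $\mathrm{KL}_x(\theta,\vartheta)=\mathrm{KL}(p_\theta(\cdot|x)\,\|\,p_\vartheta(\cdot|x))$. We use the standard relations
$$\mathrm{KL}_x\ge\operatorname{hel}_x,\qquad \int\sqrt{p_\theta p_\vartheta}\,dy=1-\tfrac12\operatorname{hel}_x\le e^{-\operatorname{hel}_x/2}.$$
Assumption 1 gives, for a constant $L_2$,
$$\Big|\log\frac{p_\vartheta(y|x)}{p_\theta(y|x)}\Big|\le L_1(1+|y|),\qquad \mathrm{KL}_x(\theta,\vartheta)\le L_2|\theta-\vartheta|.\tag{3}$$
It also gives $\int e^{(1+|y|)^2/(4L)}p_\theta(y|x)\,dy\le C_1$ for a constant $C_1\ge1$. We set $L_3=4L(1+J\log C_1)$.

By backward induction and dominated convergence, $Q_h^\theta(s,a)$ is bounded and jointly continuous. Differentiating the trajectory density under the integral shows that $V_\theta(\mu)$ and its first two $\theta$-derivatives are bounded uniformly in $\mu$. In both cases the dominating function is a polynomial times a Gaussian.

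If $I_k$ are adapted indicators with conditional means $\pi_k$, then $\exp\sum(I_k-2\pi_k)$ is a supermartingale. Hence
$$\mathbb P\Big(\sum I_k>2\sum\pi_k+u\Big)\le e^{-u}.\tag{4}$$

Finally, let $e^f$ be a positive $C^1$ density on $\Theta$, and let $F\in C^1$ vanish on the faces $\vartheta_i=\pm1$. Integration by parts gives Stein's identity
$$\int(\partial_iF+F\,\partial_if)\,e^f=0.\tag{5}$$

## B Proof of Lemma 4.1

Let $\mathcal K$ be the compact set of triples $(\theta,\vartheta,u)$ with $\theta,\vartheta\in\Theta$, $|u|=1$ and $\vartheta-\theta=|\vartheta-\theta|u$. Define
$$F_x(\theta,\vartheta,u)=\int_{\mathcal S}\Big(\int_0^1\big\langle u,\nabla\sqrt{p_{\theta+t(\vartheta-\theta)}(y|x)}\big\rangle dt\Big)^2dy .$$
By dominated convergence this is continuous in all its arguments, including $x$. We have $\operatorname{hel}_x(\theta,\vartheta)=|\theta-\vartheta|^2F_x$ and $F_x(\theta,\theta,u)=u^\top I_x(\theta)u/4$.

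Assumption 2 says that the open sets $\{F_x>0\}$, for playable $x$, cover $\mathcal K$. So finitely many playable pairs $x_j^\circ=(s_j,a_j)$ satisfy $\sum_jF_{x_j^\circ}\ge2\kappa$ on $\mathcal K$ for some $\kappa>0$. By uniform continuity, (S1) holds for small compact neighborhoods $\mathcal X_j$ of these pairs.

Choose $\vartheta_j,h_j$ such that $a_j$ uniquely maximizes $Q^{\vartheta_j}_{h_j}(s_j,\cdot)$. Since $Q$ is continuous and $\mathcal A$ is compact, all maximizers of $Q^\vartheta_{h_j}(s,\cdot)$ converge to $a_j$ as $(\vartheta,s)\to(\vartheta_j,s_j)$. Thus there are $\varepsilon_0>0$ and relatively open sets $O_j\ni s_j$ with $(s,\mu^\vartheta_{h_j}(s))\in\mathcal X_j$ whenever $s\in O_j$ and $\vartheta\in\Theta_j$.

It remains to reach $O_j$ at step $h_j$. If $h_j=1$, use $\rho(O_j)>0$. Otherwise the preceding state lies in a fixed compact set with probability at least $1/2$, for every policy and parameter. From that set, the probability of entering $O_j$ is bounded below, by positivity and continuity of $p$. This proves (S2). ∎

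## C Proof of Lemma 4.2

**Choice of constants.** Let $\gamma=\kappa\varepsilon_0^2(2G)^{-J}$. We make three choices, in this order.

1. Take $b$ so large that $\mathcal Y$ has nonempty interior and
$$\int_{|y|>b}L_1(1+|y|)\,Le^{-|y|^2/L}dy\le\gamma/48 .$$
This is possible because the left side is $O(e^{-b^2/(2L)})$, while $\gamma$ decays only exponentially in $b$.
2. Take the partitions so fine that, for all $\vartheta,\vartheta'\in\Theta$, the function $\log(p_\vartheta/p_{\vartheta'})$ oscillates by at most $\gamma/48$ on each product of a cell of $\mathcal X_i$ with a cell $Y_l$. This is possible by uniform continuity.
3. Take $M\ge48N\log G/\gamma$.

**One block.** Let $\mathcal B$ be a block of site $i$, age $u$ and representative $\xi$. Put $\vartheta'=\vartheta_{i+u}$. We claim that for all $\vartheta$,
$$\big|\ell_{\mathcal B}(\vartheta)-\ell_{\mathcal B}(\vartheta')+MG^{-u}\mathrm{KL}_\xi(\vartheta',\vartheta)\big|\le\gamma M/16.\tag{6}$$
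Let $f=\log(p_\vartheta/p_{\vartheta'})$. The difference $\ell_{\mathcal B}(\vartheta)-\ell_{\mathcal B}(\vartheta')$ is the sum over $l$ of the quota (2) times the average of $f$ over the block's transitions ending in $Y_l$.

Removing the ceilings changes this sum by at most $N\log G\le\gamma M/48$. Replacing each average by the $p_{\vartheta'}(\cdot|\xi)$-average of $f(\xi,\cdot)$ over $Y_l$ changes it by at most $\gamma M/48$. The result is $MG^{-u}\int_{\mathcal Y}f(\xi,y)p_{\vartheta'}(y|\xi)\,dy$. Extending the integral to $\mathcal S$ costs at most $\gamma M/48$ and gives $-MG^{-u}\mathrm{KL}_\xi(\vartheta',\vartheta)$. This proves (6).

**The whole dictionary.** Consider any time in a phase $t\ge J$ before the safeguard fires, and let $j=t\bmod J$. By induction on $t$, the dictionary consists of:

- exactly $2^{t-u}$ blocks of site $j-u$ and age $u$, for each $u=1,\dots,J$;
- at most $2^t$ finished blocks of site $j$ and age 0;
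- a bounded number of transitions in unfinished blocks;
- the core, which is empty unless $t>\tau-J$.

Every finished block has site plus age equal to $j$. Let $\Psi(\vartheta)$ be the sum of $MG^{-u}\mathrm{KL}_\xi(\vartheta_j,\vartheta)$ over the finished blocks, and put $A_t=2^tM\gamma$. There are at most $2^{t+1}$ such blocks. So (3), (6) and the safeguard give
$$|\ell_D(\vartheta)-\ell_D(\vartheta_j)+\Psi(\vartheta)|\le A_t/8+C+L_1L_3n\,\mathbf 1\{t>\tau-J\}\le A_t/4.\tag{7}$$
The last step holds for $t\ge t_0$ if $t_0\ge J$ is large and $\varepsilon_1=\min\{1,\,2^{-J}M\gamma/(16L_1L_3)\}$.

Every site has at least $2^{t-J}$ blocks. Grouping these into $J$-tuples with one block from each site, (S1) gives
$$\Psi(\vartheta)\ge2^{t-J}MG^{-J}\kappa|\vartheta-\vartheta_j|^2\ge A_t\qquad(\vartheta\notin\Theta_j).$$
By (3), $\Psi(\vartheta)\le A_t/4$ when $|\vartheta-\vartheta_j|\le\gamma/(8L_2)$. By (7), $\ell_D-\ell_D(\vartheta_j)$ is therefore at most $-3A_t/4$ outside $\Theta_j$, and at least $-A_t/2$ on a fixed set of positive prior mass. Hence $\phi_D(\Theta\setminus\Theta_j)\le Ce^{-A_t/4}\le1/2$, after increasing $t_0$.

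In the phases $t<t_0$ there is no core. The dictionary then has bounded size and all its next states lie in $\mathcal Y$, so $\phi_D\ge c\phi$. Thus $\phi_D(\Theta_j)\ge c$ in every phase.

**Size and duration.** A block has at most $M+N$ transitions. So the rule accepts at most $C_02^\tau$ transitions over all phases, which bounds the size.

By (S2), each episode visits $\mathcal X_j$ at step $h_j$ with conditional probability at least $c$. In step 1 that transition is accepted. In step 2 its cell's unfinished block has a vacancy in some $Y_l$, and $\int_{Y_l}p_\theta(y|x)\,dy\ge c$ uniformly over $\theta\in\Theta$ and $x\in\mathcal X_j$. So the expected wait for each acceptance is bounded by a constant. ∎

## D Proof of Lemma 4.3

Fix $\theta$. Whether a transition joins the core is determined before its next state is drawn. So each core next state has conditional law $p_\theta(\cdot|x)$ given the past, and there are at most $Jn$ of them. Markov's inequality gives
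$$\mathbb P_\theta(\mathcal E^c)\le C_1^{Jn}e^{-L_3n/(4L)}=e^{-n}.$$

**The posterior density.** We use the likelihood-ratio method of Ibragimov and Has'minskii (1981). Put
$$\Lambda(\vartheta)=e^{\ell_D(\vartheta)-\ell_D(\theta)},\qquad w=\sqrt n\,|\vartheta-\theta|,\qquad\zeta=1+|\nabla\ell_D(\theta)|/\sqrt n .$$
The running product of $\sqrt{p_\vartheta/p_\theta}\;e^{\operatorname{hel}_x(\theta,\vartheta)/2}$ over core transitions is a nonnegative supermartingale. On $\mathcal E$ the core has $n$ pairs from each site, so (S1) gives
$$\mathbb E_\theta[\mathbf 1_{\mathcal E}\Lambda(\vartheta)^{1/2}]\le e^{-\kappa w^2/2}.\tag{8}$$
The score $\nabla\ell_D(\theta)$ is a sum of at most $Jn$ martingale differences with uniformly bounded moments of order $2d$. Burkholder's inequality gives $\mathbb E_\theta[\mathbf 1_{\mathcal E}\zeta^{2d}]\le C$.

On $\mathcal E$ we have $\|\nabla^2\ell_D\|\le LL_3n$ throughout $\Theta$. So $|\nabla\ell_D|\le C\sqrt n(\zeta+w)$ within distance $n^{-1/2}$ of $\vartheta$. It follows that $\Lambda\ge c\Lambda(\vartheta)$ within distance $n^{-1/2}(\zeta+w)^{-1}$ of $\vartheta$. Applying this at $\vartheta$ and also at $\theta$,
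$$\int\Lambda\,\phi\ \ge\ c\,n^{-d/2}(\zeta+w)^{-d}\max\{1,\Lambda(\vartheta)\}.$$
Since $\min\{1,\Lambda\}\le\Lambda^{1/4}$, we get $\phi_D(\vartheta)\le Cn^{d/2}(\zeta+w)^d\Lambda(\vartheta)^{1/4}$. By Cauchy–Schwarz and (8),
$$\mathbb E_\theta[\mathbf 1_{\mathcal E}\phi_D(\vartheta)]\le Cn^{d/2}(1+w)^de^{-\kappa w^2/4}\le Cn^{d/2}e^{-cn|\vartheta-\theta|^2}.\tag{9}$$

**Averaging over the prior.** Let $\psi(\theta)=\nabla_{\theta'}V_{\theta'}(\mu^\theta)|_{\theta'=\theta}$, a bounded measurable function. For $\theta\in\Theta^z:=\Theta\cap(\Theta-z)$, Taylor's theorem gives
$$\begin{aligned}\Delta(\theta,\theta+z)&\le\Delta(\theta,\theta+z)+\Delta(\theta+z,\theta)\\&=[V_\theta-V_{\theta+z}](\mu^\theta)+[V_{\theta+z}-V_\theta](\mu^{\theta+z})\\&\le\langle\psi(\theta+z)-\psi(\theta),z\rangle+C|z|^2 .\end{aligned}$$
Both $\Theta^z$ and $\Theta^z+z$ are subsets of $\Theta$ that omit volume at most $C|z|$. The integrals of $\psi$ over them therefore differ by at most $C|z|$, and
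$$\int_{\Theta^z}\Delta(\theta,\theta+z)\,d\theta\le C|z|^2 .$$
As $\phi$ is bounded, (9) bounds the quantity in the lemma by $C\int n^{d/2}e^{-cn|z|^2}|z|^2dz\le C/n$. ∎

## E Proof of Theorem 4.4

**Part (a).** Let $m'=\min\{m,\sqrt T\}$. If $m'$ is below a suitable constant, the trivial bound $R_T\le CT$ suffices. Otherwise take the largest $\tau$ with $C_02^\tau\le m'$, and let $n=\lfloor\varepsilon_12^\tau\rfloor$. Then $\tau\ge t_0+J$ and $n\ge cm'$. Since $\Delta$ is bounded, Lemmas 4.2 and 4.3 give
$$R_T\le Cm'+CT(e^{-n}+1/n)\le C(\sqrt T+T/m).$$

**Part (b).** The argument is of van Trees type (Gill and Levit 1995), applied to the sampler's density. Let $D$ be any dictionary with $|D|\le m$. Put $f=\log\phi_D$, and write $\mathbb E_D$ for expectation under $\phi_D$. Then $-\partial_i^2f\le Cm$.

Let $\omega_i=1-\vartheta_i^2$ and $\mathcal I_i=\mathbb E_D[\omega_i^2(\partial_if)^2]$. Identity (5) with $F=\omega_i^2\partial_if$ gives $\mathcal I_i\le Cm+4\sqrt{\mathcal I_i}$. Hence $\mathcal I_i\le Cm$.

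For $g_0\in g(\Theta)$, apply (5) with $F=(g-g_0)\,\omega_i\,\partial_ig$ and sum over $i$. With $\Gamma=\sum_i\omega_i(\partial_ig)^2$, Cauchy–Schwarz gives
$$\mathbb E_D\Gamma=-\sum_i\mathbb E_D\big[(g-g_0)\big(\partial_i(\omega_i\partial_ig)+\omega_i\,\partial_ig\,\partial_if\big)\big]\le C\sqrt{m\,\mathbb E_D(g-g_0)^2}.\tag{10}$$

A zero of $\Gamma$ is a vertex of $\Theta$, or a critical point of $g$ restricted to the relatively open face containing it (the interior counts as a face). By Sard's theorem, the compact set $g(\{\Gamma=0\})$ has measure zero. So some nondegenerate closed interval $I\subseteq g(\Theta)$ avoids it. By compactness, $\Gamma(\vartheta)+|g(\vartheta)-g_0|\ge c$ for all $(\vartheta,g_0)\in\Theta\times I$. Taking $\mathbb E_D$ and using (10),
$$\mathbb E_D(g-g_0)^2\ge c/m\qquad(g_0\in I).$$
The event $g(\theta)\in I$ has positive prior probability. On it, (1) shows that each episode has conditional expected regret at least $c/m$, however $D_k$ was chosen.

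**Part (c).** We use the uninformative-action argument familiar from dynamic pricing (Keskin and Zeevi 2014). Let $\delta=T^{-1/4}/2$. For $\theta=(v,W)\in\frac12\Theta$, put
$$\theta'=(v+\delta e_1,\ W-\delta ve_1^\top)\in\Theta .$$
At action $a$ the two mean observations differ by $\delta(a-v)e_1^\top$. If $R(\theta)$ is the expected regret under $\theta$, the laws of the whole interaction thus satisfy $\mathrm{KL}(\mathbb P_\theta\|\mathbb P_{\theta'})=\delta^2R(\theta)/2$.

If $R(\theta)\le\sqrt T$, Pinsker's inequality bounds their total variation distance by $1/4$. Since $|a-v|^2+|a-v-\delta e_1|^2\ge\delta^2/2$ for every $a$,
$$R(\theta)+R(\theta')\ge\tfrac34\cdot T\delta^2/2=3\sqrt T/32 .$$
This also holds when $R(\theta)>\sqrt T$. The map $\theta\mapsto\theta'$ is affine with determinant one, so integrating over $\frac12\Theta$ proves the claim. ∎

## F Proof of Lemma 4.5

The function $\operatorname{gap}=\operatorname{gap}_D$ is a convex quadratic. It is nonnegative on $\Theta$ and vanishes at some $\vartheta_0=(v_0,W_0)\in\Theta$. Also $\phi_D\propto e^{-\operatorname{gap}}$.

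**(i)** Convexity gives $\operatorname{gap}((\vartheta+\vartheta_0)/2)\le\operatorname{gap}(\vartheta)/2$. A change of variables then gives $\int_\Theta e^{-\operatorname{gap}/2}\le2^d\int_\Theta e^{-\operatorname{gap}}$, which is the claim.

The other parts are immediate if $D$ is empty. Otherwise let $n=|D|$, let $\bar a$ be the mean stored action, and put $\lambda=\lambda(D)$. Use the volume-preserving coordinates $(v,U)$, where $U=W+\bar av^\top$. Since $\sum_{a\in D}(a-\bar a)=0$, the Hessian of $\operatorname{gap}$ in these coordinates is $\operatorname{diag}((\lambda-1)I,\,nI)$.

**(ii)** As $\vartheta_0$ minimizes $\operatorname{gap}$ over a convex set, $\operatorname{gap}(\vartheta)\ge(\lambda-1)|v-v_0|^2/2$. Hence $(\lambda-1)|v-v'|^2\le4\operatorname{gap}(\vartheta)+4\operatorname{gap}(\vartheta')$. Now add $|v-v'|^2\le4q$.

**(iii)** For fixed $v$, the function $\operatorname{gap}$ is nonnegative and $n$-strongly convex on a convex set of values of $U$. So
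$$\int e^{-\operatorname{gap}(v,U)}dU\le(2\pi/n)^{q^2/2}.\tag{11}$$
Let $E$ be the product of balls of radii $c/\sqrt\lambda$ in $v$ and $c/\sqrt n$ in $U$, centered at $\theta$. For small $c$ we have $E\subseteq\Theta$, because $\theta\in\Theta^\circ$ and $|\bar a|\le\sqrt q$. The linear term of $\operatorname{gap}$ at $\theta$ averages to zero over $E$. So the average of $\operatorname{gap}$ over $E$ is at most $\beta+c^2\le2\beta$.

Contract $E$ toward $\vartheta_0$ by the factor $1/\beta$. By convexity, the image lies in $\Theta$ and the average of $\operatorname{gap}$ over it is at most 2. Jensen's inequality gives
$$\int_\Theta e^{-\operatorname{gap}}\ge e^{-2}\beta^{-d}\operatorname{vol}(E)\ge c\,\beta^{-d}\lambda^{-q/2}n^{-q^2/2}.$$
Dividing (11) by this bound proves (iii). ∎

## G Proof of Theorem 4.6

Here $K=T$, and the action $a_k$ is the first component of $\theta^k$. Write $\Delta_k=|a_k-v|^2$, $R=R_T$ and $\lambda_k=\lambda(D_k)\in[1,1+qT]$. We identify each transition with the index of its episode.

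**Part (a).** By Lemma 4.5(i), a draw from $\phi_D$ has gap above $\beta_0$ with probability at most $1/(100T)$. A union bound shows that calibrated rules are $\beta_0$-faithful.

Now take a $\beta$-faithful oracle rule. Let $\mathcal F_k$ be generated by $\theta$ and everything preceding the draw of $\theta^k$. Call episode $k$ *good* if $\theta\in\Theta^\circ$ and $\operatorname{gap}_{D_k}(\theta)\le\beta$. This event is $\mathcal F_k$-measurable.

Let $B=C\beta^{2(q+1)}$ with $C$ large. Then $B\ge8\beta+4q$ and $B\ge\log(2T)$. By Lemma 4.5(iii), in a good episode the conditional density of $a_k$ given $\mathcal F_k$ is at most $(B\lambda_k)^{q/2}$.

**Three events.**

*(E1)* Every episode is good and satisfies $\Delta_k\le B/\lambda_k$.

This has probability at least $0.88$. Indeed, faithfulness fails with probability at most $0.1$, and $\theta\notin\Theta^\circ$ with probability at most $0.01$. Some $\theta^k$ has gap above $\beta$ with probability at most $0.01$. Outside these events, Lemma 4.5(ii) gives the bound.

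*(E2)* $\sum_{k\text{ good}}1/\lambda_k\le CBR$.

The density bound gives $\mathbb E[\Delta_k|\mathcal F_k]\ge c/(B\lambda_k)$ in good episodes. So (E2) has probability at least $0.9$, by Markov's inequality.

*(E3)* For every power of two $\lambda\in[1,2+2qT]$ and every dyadic cube $Q\subseteq[-1,1]^q$ of side $\eta\in[1/(2T),1]$,
$$\#\{k\text{ good}:\lambda_k\le\lambda,\ a_k\in Q\}\le2(B\lambda\eta^2)^{q/2}\,\#\{k\text{ good}:\lambda_k\le\lambda\}+CB .$$

The number of pairs $(\lambda,Q)$ is polynomial in $T$. So (E3) has probability at least $0.9$, by the density bound and (4).

Fix an outcome on which all three events hold.

**Some dictionary is precise.** Let $D$ be a dictionary attaining $\lambda^*=\max_{k\le T}\lambda_k$. By (E1) and (E2),
$$T\le CBR\lambda^*,\qquad\#\{k:\lambda_k\le\lambda\}\le CBR\lambda\quad\text{for all }\lambda\ge1.\tag{12}$$
By the definition of $\lambda(D)$ and (E1),
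$$\lambda^*-1\le\sum_{i\in D}\Delta_i\le B\sum_{i\in D}1/\lambda_i .$$
Split $D$ into the classes $P_\lambda=\{i\in D:\lambda/2<\lambda_i\le\lambda\}$, for powers of two $\lambda\in[1,2+2qT]$. There are at most $CB$ classes. Choose $\lambda$ to maximize $z=|P_\lambda|/\lambda$, and write $P=P_\lambda$. Then $\lambda^*\le1+CB^2z$, so
$$T\le CB^3R\,(1+z).\tag{13}$$

**The chosen class is a cluster.** Suppose $z\ge2$, and let $i^*$ be the last episode in $P$. Deleted transitions never return, so $P\setminus\{i^*\}\subseteq D_{i^*}$. By monotonicity,
$$\lambda(P\setminus\{i^*\})\le\lambda_{i^*}\le\lambda .$$
By Markov's inequality, at least $(|P|-1)/2\ge|P|/4$ of these actions lie within distance $\sqrt{2\lambda/(|P|-1)}\le2/\sqrt z$ of their mean.

They are covered by at most $C$ dyadic cubes of side $\eta\in(1/(2\sqrt z),1/\sqrt z]$. Since $z\le T$, event (E3) applies to these cubes. With (12) it gives
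$$|P|\le C(B\lambda/z)^{q/2}BR\lambda+CB .$$
Divide by $\lambda\ge1$, and use $\lambda=|P|/z\le m/z$:
$$z\le CB^{1+q/2}R\,m^{q/2}z^{-q}+CB .$$
Consequently
$$z\le CB\big(1+(R\,m^{q/2})^{1/(q+1)}\big),$$
and this also holds when $z<2$. Substituting in (13),
$$T\le CB^4\Big(R+R^{\frac{q+2}{q+1}}m^{\frac q{2q+2}}\Big).$$
One of the two terms in parentheses is at least $cT/B^4$. In either case,
$$R\ge cB^{-4}\,T^{\frac{q+1}{q+2}}m^{-\frac q{2q+4}}\ge c\,\beta^{-8(q+1)}\sqrt T\,(T/m)^{\frac12-\frac1{q+2}} .$$

**Part (b).** First run PSRL for $m$ episodes without deletion. Let $\sigma_k^2$ be the trace of the posterior covariance of $v$, so that $\mathbb E[\Delta_k|D_k]=2\sigma_k^2$. Lemma 4.5(i) and Jensen's inequality bound the posterior mean of the gap by $2d$. Lemma 4.5(ii), applied to two independent draws, then gives $\sigma_k^2\le C/\lambda_k$.

For $k\ge2$, let $\bar a$ be the mean action in $D_k$. Then
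$$\lambda_{k+1}-\lambda_k=\tfrac{k-1}k|a_k-\bar a|^2\le4q ,$$
and this increment has conditional mean at least $\sigma_k^2/2$. Hence
$$\sigma_k^4\le C\sigma_k^2/\lambda_k\le C\,\mathbb E[\log(\lambda_{k+1}/\lambda_k)\mid D_k].$$
Summing gives $\sum_{k\le m}\mathbb E\sigma_k^4\le C\log(2m)$. By Cauchy–Schwarz, $\sum_{k\le m}\mathbb E\Delta_k\le C\sqrt{m\log(2m)}$.

Let $k^*\le m$ be a deterministic index minimizing $\mathbb E\Delta_k$. Consider the rule that keeps the first $k^*-1$ transitions and discards all later ones. Each of its dictionaries is an initial segment of the history of deterministic length, so it is calibrated. Its regret is at most
$$C(1+T/m)\sqrt{m\log(2m)}\le C\sqrt{T\log(2m)}\,(T/m)^{1/2}.\qquad∎$$
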